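# Asymptotically shortest off-line tests for determinizable timed specifications under bounded fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tester controls only part of the behaviour of a timed system, so reaching a test purpose may require the cooperation of the implementation. Henry, Jéron and Markey built test strategies that reach a verdict on every fair run. They assume a timed-automaton specification with restarts whose product with a satisfiable test purpose is exactly determinizable. Under the same hypotheses, we determine how fast a verdict can be reached. Call a run $k$-fair if the implementation never declines an option $k$ times in a row for the same clock region and tester move. We compute, in exponential time, an integer $d$ and a single strategy that wins on all fair runs and takes $O(k^d)$ steps on $k$-fair runs. Every deterministic strategy needs $\Omega(k^d)$ steps in the worst case, even if it knows $k$. The constants depend on the model but not on $k$, and the same bounds hold for the worst-case expected length against randomized implementations. The earlier strategies can need $k^n$ steps on specifications with $O(n)$ locations for which $d=1$.

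## 1 Introduction

Conformance testing compares a black-box implementation with a specification by sending inputs and observing the reactions. For real-time systems, the dates of these reactions matter as much as their order. Timed automata [AD94] with inputs and outputs are a standard model for such specifications, and tioco [KT09] is the standard conformance relation. In off-line testing, a test case is computed in advance from the specification and from a test purpose, which describes the behaviours to be exercised [BJSK12].

The implementation chooses its outputs and their dates, so test synthesis is naturally a game, and one that the tester often cannot win alone. David et al. [DLLN08] therefore allow strategies that depend on the cooperation of the system. In the untimed setting, Ramangalahy [Ram98] counts the *control losses* that separate a state from the goal. Henry, Jéron and Markey [HJM18, HJM22] carry this idea over to timed automata. Their *rank-lowering* strategies minimize the number of control losses, and their main theorem says that these strategies reach a verdict on all fair runs. Related measures of cooperation guide the test generators of [BBM+20, SJM+24].

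That theorem does not say when the verdict arrives. Its authors list bounded fairness, a stochastic view and the cost of restarts as directions for further work. Optimal test strategies are known for finite models whose probabilities are given [NVS+04]. Finite games in which the opponent is fair towards prescribed *live* edges are solved in [BMM+23], for qualitative objectives.

The present paper strengthens the theorem of [HJM18] to a bound on the length of tests that is optimal up to a factor independent of the fairness bound $k$. We keep the determinizability hypothesis, and strategies are deterministic, as they are there.

- Each test game has a *degree* $d$. One memoryless strategy wins on all fair runs and takes $O(k^d)$ steps on $k$-fair runs, and no strategy has a lower order of growth. The same holds for the worst-case expected length when each option of the implementation has probability at least $1/k$.
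- The degree and the strategy are computable in exponential time from the determinized product. Deciding whether the degree is at most a given number is EXPTIME-complete.
- Minimizing control losses can be far from optimal: rank-lowering strategies may take $k^n$ steps where $O(nk)$ suffice.
- Fairness may be restricted to any subset of the options of the implementation. Our strategy then wins whenever some strategy does. The same method optimizes the growth of the number of restarts.

The degree is defined by lexicographic rankings. These resemble progress measures for parity games [Jur00] and lexicographic ranking supermartingales [ACN18]. The main point is that their least possible dimension gives exactly the exponent of the optimal test length. The proofs borrow four ideas: the separation of time scales in perturbed Markov chains [FW84], the replacement of random choices by rotors [HP10], universal trees [JL17, Fij18], and the encoding of priorities by rare events [CF11].

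Section 2 introduces timed automata and games. Section 3 recalls the testing framework and reduces it to a finite arena. Section 4 defines the degree, states the results and discusses the resulting test cases. All proofs are in the appendix.

## 2 Timed automata and games

### 2.1 Timed automata with inputs and outputs

A *timed automaton with inputs and outputs* (TAIO) has finitely many locations and clocks. Locations carry invariants. Transitions carry a guard, a set of clocks to reset, and an action, which is an input in $\Sigma_?$, an output in $\Sigma_!$, or internal. Guards and invariants are conjunctions of comparisons of a clock with an integer.

A *configuration* is a location with a clock valuation satisfying its invariant. The *trace* of a run records its inputs, its outputs and the delays between them. A TAIO is *deterministic* if it has no internal action and each trace leads to a single configuration. It is *non-blocking* if every reachable configuration has input-free runs of every duration.

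We use the regions of [AD94], with the location included in the region. There are exponentially many. Configurations in one region enable the same transitions, and each such transition takes them into one region. As time elapses, they all enter the same next region $r^+$, which may violate the invariant. We put $r^+=r$ when all clocks exceed the maximal constant. Any other region is left within one time unit.

In a deterministic TAIO, an action $a$ enabled in a reachable region $r$ determines the next region, written $r\cdot a$.

### 2.2 Games with live edges

**Definition 1.** An *arena* is a finite directed graph, possibly with loops and parallel edges, whose vertices are partitioned into tester vertices, implementation vertices and a target set $F$. The vertices without outgoing edges are exactly those of $F$. An arena comes with an initial vertex $v_0\notin F$ and a set $\Lambda$ of *live* edges, all of which leave implementation vertices.

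We write $N$ for the number of vertices and $\Delta\ge1$ for a bound on the out-degree of implementation vertices.

A *play* is a finite or infinite path from $v_0$. Its edges are its *steps*, and their number is its *length*. A *strategy* $g$ selects an outgoing edge after each finite play ending in a tester vertex. It is *positional* if its choice depends only on that vertex. The prefix-closed set of plays that respect $g$ is $\mathrm{Plays}(g)$.

**Definition 2.** Let $k\ge1$ be an integer.

- An infinite play is *fair* if, whenever the source of a live edge occurs infinitely often, so does its target.
- A play is *$k$-fair* if, for every vertex $u$, any $k$ consecutive departures from $u$ use all the live edges leaving $u$.
- A probability distribution on plays is *$k$-random* if, conditionally on any prefix ending in a vertex $u$, each live edge leaving $u$ comes next with probability at least $1/k$.

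Every infinite $k$-fair play is fair. A strategy $g$ is *winning* if it has no infinite fair play. We measure its speed by
$$
L_k(g)=\sup\{\text{length of }\pi \mid \pi\in\mathrm{Plays}(g)\text{ is $k$-fair}\},
$$
and by the supremum $E_k(g)$ of the expected length over all $k$-random distributions on $\mathrm{Plays}(g)$.

## 3 Testing framework

### 3.1 Test context

We recall the setting of [HJM18]. A *specification with restarts* $\mathcal S$ is a non-blocking TAIO with a special input $\zeta$ that leads back to the initial configuration. From every reachable configuration, some run contains $\zeta$. A *test purpose* $\mathcal{TP}$ is a complete observer of the actions and clocks of $\mathcal S$. It has accepting locations and is reinitialized by $\zeta$.

The product $\mathcal S\times\mathcal{TP}$ is assumed to have a reachable accepting location and an exact determinization $\mathcal D$. Thus $\mathcal D$ is deterministic, has the same traces as $\mathcal S$, and accepts the same traces as the product. It is non-blocking because $\mathcal S$ is. We leave aside the trivial case where its initial location is accepting.

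A test follows the observed trace in $\mathcal D$ and stops at its first verdict. The verdict is **Pass** when an accepting location is entered. It is **Fail** when an output or a delay occurs that $\mathcal D$ does not allow.

At the start and after each action, a *test strategy* reads the whole run so far. It then either schedules a delay $\delta$ followed by an input, both allowed by $\mathcal D$, or decides to wait. The implementation may pre-empt this choice with an output, at any time up to and including $\delta$ when an input is scheduled. The resulting runs are the *outcomes* of the strategy. These are the strategies of [HJM18], with consecutive pure delays merged and with testers that stop time by a convergent sequence of pure delays excluded.

### 3.2 The arena of a test

Cut a run into *visits*: maximal stretches that contain no action and stay in one region. When $r^+=r$, we also cut after each time unit. The *proposal* of the tester during a visit is the scheduled input if that input is due within the visit (assuming no output comes first), and $\mathsf{wait}$ otherwise.

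**Definition 3.** The arena $\mathcal A_{\mathcal D}$ has one vertex for each reachable region of $\mathcal D$. The accepting regions form $F$, the others are tester vertices, and $v_0$ is the initial region.

A tester vertex $r$ has an edge to an implementation vertex $(r,m)$ for $m=\mathsf{wait}$ and for each input $m$ enabled in $r$. The edges leaving $(r,m)$ are:

- an *output edge* to $r\cdot o$ for each output $o$ enabled in $r$;
- a *yield edge* to $r\cdot m$ if $m$ is an input, or to $r^+$ if $m=\mathsf{wait}$ and $r^+$ satisfies the invariant.

Here $N$ is at most exponential in the size of $\mathcal D$, and we can take $\Delta=|\Sigma_!|+1$.

An outcome of a test strategy $f$ gives a play with two steps per visit. A **Fail** verdict cuts the play short at an implementation vertex, and an outcome that never reaches a verdict gives an infinite play. Let $\mathrm{Plays}(f)$ consist of these plays and their prefixes. This defines winning, $L_k(f)$ and $E_k(f)$ for test strategies.

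Steps measure the effort of testing. A visit lasts at most one time unit and ends with at most one action. Conversely, between two actions, all but at most $N$ visits last a full time unit.

The set $\Lambda$ is a parameter. We speak of the *standard case* when $\mathcal D$ arises as in Section 3.1 and all output and yield edges are live. Fairness is then the assumption used in the proof of [HJM18]: specified outputs that keep being enabled, and moves that the tester keeps proposing, have their target regions visited infinitely often. A smaller $\Lambda$ gives a weaker assumption. One may, for instance, omit outputs that need not be implemented.

**Lemma 1.** Let $\mathcal D$ be deterministic and non-blocking. Then $\mathcal A_{\mathcal D}$ is an arena, and:

1. for each positional strategy $g$ in $\mathcal A_{\mathcal D}$, there is a test strategy $f$, depending only on the current configuration, with $\mathrm{Plays}(f)\subseteq\mathrm{Plays}(g)$;
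2. for each test strategy $f$, there is a strategy $g$ in $\mathcal A_{\mathcal D}$ with $\mathrm{Plays}(g)\subseteq\mathrm{Plays}(f)$;
3. in the standard case, $F$ is reachable from every vertex.

Upper bounds for positional strategies and lower bounds for arbitrary strategies therefore carry over from the arena to tests.

## 4 Translating objectives into optimal strategies

We first define the rankings from which strategies are read. We then show that they determine the optimal length of tests, and finally turn to the properties of the test cases. Propositions 2–5 hold for arbitrary arenas.

### 4.1 Rankings and degree

Write tuples of $\mathbb N^{d+1}$ as $x=(x_d,\dots,x_0)$. We write $x\le_i y$ and $x<_i y$ for the lexicographic comparisons of $(x_d,\dots,x_i)$ with $(y_d,\dots,y_i)$.

**Definition 4.** A *$d$-ranking* is a map $\mathrm{rk}\colon U\to\mathbb N^{d+1}$, defined on a set $U$ of vertices containing $v_0$, that satisfies the following conditions.

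- **(R1)** Each tester vertex $v\in U$ has a successor $w\in U$ with $\mathrm{rk}(w)<_0\mathrm{rk}(v)$.
- **(R2)** Each implementation vertex $u\in U$ has all its successors in $U$, and has a *level* $i\in\{0,\dots,d\}$ such that:
  - if $i=0$, every successor $w$ satisfies $\mathrm{rk}(w)<_0\mathrm{rk}(u)$;
  - if $i\geq1$, every successor $w$ satisfies $\mathrm{rk}(w)\le_i\mathrm{rk}(u)$, and the inequality is strict along some live edge, called the *key edge* of $u$.

The *degree* of the arena is the least $d$ for which a $d$-ranking exists, and $\infty$ if there is none. A strategy *follows* $\mathrm{rk}$ if it is positional and chooses successors as in (R1) on $U$.

At a vertex of level $i\ge1$, the tester needs cooperation. A refusal may destroy the progress recorded in the coordinates below $i$, but not the progress recorded in $(x_d,\dots,x_i)$. So the degree measures how deeply cooperations are nested.

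To compare this with the number of control losses, we transcribe the hierarchy of [HJM18] to arenas. Let $W^0_0=F$. Obtain $W^j_{i+1}$ from $W^j_i$ by adding the tester vertices with a successor in $W^j_i$ and the implementation vertices with all successors in $W^j_i$. Obtain $W^{j+1}_0$ from $W^j_\infty=\bigcup_iW^j_i$ by adding all its predecessors.

If $(j,i)$ is the lexicographically least pair with $v\in W^j_i$, then $j$ is the number of control losses of $v$. Rank-lowering strategies move to a smaller pair. Let $J$ be the largest number of control losses of a vertex.

**Proposition 2.** A finite degree is at most $N$. If $F$ is reachable from every vertex and all edges leaving implementation vertices are live, then the degree is at most $J$.

**Example 1.** Let $n\geq1$. At $v_0$, the tester chooses between $a_1$ and $b_1$. All other vertices outside $F$ belong to the implementation.

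- For $l\le n$, the vertex $a_l$ has a forward edge to $a_{l+1}$ and an edge back to $v_0$.
- For $l\le n+1$, the vertex $b_l$ has a forward edge to $b_{l+1}$ and a loop.

The target is $a_{n+1}=b_{n+2}$, and all implementation edges are live.

The vertex $a_1$ has $n$ control losses and $b_1$ has $n+1$. Rank-lowering strategies therefore always choose $a_1$, although each refusal on that route undoes all progress. The degree is $1$. Indeed, the tester cannot force the target, and setting $\mathrm{rk}(b_l)=(n+2-l,0)$ and $\mathrm{rk}(v_0)=(n+1,1)$ gives a $1$-ranking.

### 4.2 Making strategies win quickly

Reading a rank as a number in base $Nk$ gives a potential that decreases on average. This yields the upper bound.

**Proposition 3.** A strategy $g$ that follows a $d$-ranking is winning, and for all $k\ge1$,
$$L_k(g),\ E_k(g)\ \le\ 2N(Nk)^d .$$

For the converse, we consider the optimal expected lengths for one large $k$ and group the vertices according to the size of the gaps between these values. If the value at $v_0$ is small, the groups form a ranking of small dimension.

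**Proposition 4.** In an arena of degree $d\le\infty$, for all $k>\Delta N$ and every strategy $g$,
$$L_k(g),\ E_k(g)\ \ge\ \Big(\frac{k}{\Delta N}\Big)^{d}.$$
If $d=\infty$, no strategy is winning.

In $\mathcal A_{\mathcal D}$, the bound $N$ on the degree is exponential, so enumerating all ranks could take doubly exponential time. Universal trees avoid this.

**Proposition 5.** The degree $d$, and a $d$-ranking if $d<\infty$, can be computed in time $\Delta^{O(1)}N^{O(\log N)}$.

Since $N^{O(\log N)}=2^{O(\log^2N)}$ is singly exponential in the size of $\mathcal D$, Lemma 1 and Propositions 2–5 give the main result.

**Theorem 6.** Let $\mathcal D$ be a deterministic non-blocking TAIO whose initial location is not accepting. Let $d$ be the degree of $\mathcal A_{\mathcal D}$ for a given set of live edges.

1. A winning test strategy exists if and only if $d<\infty$. In the standard case, $d\le J<\infty$.
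2. If $d<\infty$, there is a winning test strategy $f^*$, depending only on the current configuration, such that for all $k\ge1$,
$$L_k(f^*),\ E_k(f^*)\le 2N(Nk)^d.$$
3. For all $k>\Delta N$ and every test strategy $f$,
$$L_k(f),\ E_k(f)\ge \big(k/(\Delta N)\big)^d.$$
4. The degree and $f^*$ are computable in time exponential in the size of $\mathcal D$.

The strategy $f^*$ does not depend on $k$. Its competitors in item 3 may use $k$, the whole history and the exact clock values. Rank-lowering strategies do not have this optimality.

**Proposition 7.** For each $n\geq1$, there is an instance of the standard case with one clock, $O(n)$ locations and degree $1$, on which every rank-lowering strategy $f$ has $L_k(f),E_k(f)\ge k^n$ for all $k\ge2$. On the same instance, another strategy has $L_k=O(nk)$.

They may also lose when fairness is weakened. In Example 1, remove the forward edge of $a_1$ from $\Lambda$. The play $(v_0a_1)^\omega$ becomes fair, while the degree is still $1$.

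The exponential cost is unavoidable. Moreover, the problem contains parity games even when the arena has polynomial size.

**Proposition 8.** In the standard case, deciding from $\mathcal D$ and $p$ whether the degree is at most $p$ is EXPTIME-complete, and is already hard for $p=0$ and two clocks. With one clock and constants at most $1$, solving parity games reduces to this problem in polynomial time.

### 4.3 Properties of the test cases

The verdicts are those of [HJM18]. **Fail** is issued exactly when an output or a delay takes the observed trace outside the traces of $\mathcal S$. **Pass** is issued exactly when the trace is accepted by $\mathcal S\times\mathcal{TP}$. The test cases are therefore sound, strict and precise, whatever the strategy. The exhaustiveness argument of [HJM18] uses its strategy only through the fact that it is winning, and we do not revisit it.

The proof of Proposition 3 uses fairness only for key edges. This gives a guarantee that needs no assumption on the implementation.

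**Corollary 9.** Suppose $d<\infty$. If a play of $f^*$ has more than $2N(Nk)^d$ steps, then some key edge was declined at $k$ consecutive departures from its source.

A test can thus be stopped at a bound known in advance. It returns either a verdict, or a region together with an output or tester move that the implementation kept refusing there.

Sometimes restarts are expensive and other steps are nearly free. Declare any set of output and yield edges to be *paid*, for instance the yield edges of the vertices $(r,\zeta)$. Let $C_k(f)$ be the supremum of the number of paid steps over the $k$-fair plays of $f$.

**Proposition 10.** In the setting of Theorem 6, suppose $d<\infty$. One can compute in exponential time a winning test strategy $f^\circ$, depending only on the current configuration, for which one of the following holds:

- $f^\circ$ never takes a paid step;
- for some integer $c\ge0$, we have $C_k(f^\circ)=O(k^c)$, while the infimum of $C_k(f)$ over all winning $f$ is $\Omega(k^c)$.

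## 5 Conclusion

For exactly determinizable products, one integer governs the optimal length of tests, both under bounded fairness and against randomized implementations. It can be computed in exponential time, together with a strategy that attains it and still wins on all fair runs. The largest number of control losses bounds this integer, but can exceed it by an arbitrary amount.

Several questions remain. The two bounds of Theorem 6 differ by the factor $2N(\Delta N^2)^d$, so the theorem does not identify the best strategy for small $k$. The algorithm works on regions, and a zone-based version would be needed in practice. Finally, we have not addressed the optimal length of tests for products that cannot be determinized.

# Appendix

The proofs follow the order of the text. For a real-valued function $\varphi$ on vertices and an edge $e$ from $v$ to $w$, put
$$c_\varphi(e)=1+\varphi(w)-\varphi(v).$$
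Along a play of length $\ell$ ending in $v$, these numbers telescope:
$$\sum_e c_\varphi(e)=\ell+\varphi(v)-\varphi(v_0).\tag{1}$$

## A Test framework

**Proof of Lemma 1.** The only vertices outside $F$ that could lack an outgoing edge are those of the form $(r,\mathsf{wait})$ where $r^+$ violates the invariant. A reachable configuration of such an $r$ has an input-free run of duration $2$. This run can neither wait in $r$ that long nor leave $r$ by a delay. Hence an output is enabled in $r$.

1. From the current region $r$, scan $r,r^+,r^{++},\dots$ as long as the invariant holds. If $g$ proposes an input in one of these regions, take the first such region and schedule that input at the midpoint of the first visit that waiting would make to it. Otherwise wait. The proposal in each visit is then the one prescribed by $g$.

2. We define $g$ inductively, attaching to each of its finite plays a prefix of an outcome of $f$. At the start of a visit, $g$ makes the proposal $m$ that $f$ makes there. If the implementation takes the yield edge, let the visit end as scheduled. If it takes the edge of an output $o$, let $o$ occur at the date of the scheduled input when $m$ is an input, and at the midpoint of the uninterrupted visit otherwise. This is allowed, since $o$ is enabled throughout the region and outputs may pre-empt inputs. The attached prefixes extend one another, so the inclusion also holds for infinite plays.

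3. Let a trace $\sigma$ lead to a configuration $s$ of $\mathcal D$, and take a run of $\mathcal S\times\mathcal{TP}$ with trace $\sigma$. Since $\mathcal{TP}$ is complete, this run can be extended to a restart, and then from the initial configuration to an accepting location. The extended trace is accepted by $\mathcal D$. By determinism, an accepting location is reachable from $s$, and the visits of the corresponding run give a path to $F$. Finally, each implementation vertex has an edge to a region. ∎

## B Games

### B.1 Rankings

**Proof of Proposition 2.** Take a $d$-ranking with $d>N$. Some $i\in\{1,\dots,d\}$ is the level of no vertex. Replace the pair $(x_i,x_{i-1})$ by its position in the lexicographic order of the pairs that occur. Comparisons at levels $l<i$ are unchanged, and those at levels $l>i$ become comparisons at level $l-1\ge1$. This gives a $(d-1)$-ranking.

Under the hypotheses of the second claim, the sets $W^j_i$ cover the arena. To a vertex with least pair $(j,i)$, assign
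$$(\underbrace{1,\dots,1}_{j},\underbrace{0,\dots,0}_{J-j},\,i).$$
These tuples are ordered as the pairs are. If $i>0$, the vertex therefore satisfies (R1), or (R2) with level $0$.

If $i=0$ and $j>0$, the vertex has an edge into $W^{j-1}_\infty$ without belonging to that set, so it is an implementation vertex. Give it level $J+1-j$, which compares the first $j$ coordinates. Its own prefix $(1,\dots,1)$ is the largest possible, and the edge into $W^{j-1}_\infty$ decreases it strictly. ∎

### B.2 The upper bound

**Proof of Proposition 3.** All plays of $g$ stay in $U$. Suppose one is infinite and fair. Among the vertices that occur infinitely often, let $v$ have least rank. Then a successor of smaller rank also occurs infinitely often:

- the successor chosen by $g$, if $v$ is a tester vertex;
- some successor, if $v$ has level $0$;
- the target of the key edge, otherwise.

This is a contradiction, so $g$ is winning.

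Renumber each coordinate so that its values lie in $\{0,\dots,N-1\}$. Put $B=Nk$ and
$$H(v)=\sum_{i=0}^d\mathrm{rk}_i(v)B^i .$$
Since $B\ge N$, an induction on $i$ gives
$$\sum_{l<i}\mathrm{rk}_l(v)B^l\le NB^{i-1}-1=B^i/k-1\qquad(1\le i\le d+1).$$
In particular $0\le H<NB^d$. The edges chosen by $g$, and those leaving vertices of level $0$, have $c_H\le0$. At a vertex of level $i\ge1$,
$$c_H(e)\le B^i/k\ \text{ for every edge},\qquad c_H(e)\le B^i/k-B^i\ \text{ for the key edge}.\tag{2}$$

Suppose a finite $k$-fair play leaves such a vertex $n$ times. It uses the key edge at least $\lfloor n/k\rfloor$ times. These departures therefore contribute at most
$$B^i\big(n/k-\lfloor n/k\rfloor\big)\le B^d$$
to the sum in (1). Summing over the vertices gives $\ell\le H(v_0)+NB^d\le2NB^d$.

Under a $k$-random distribution, count $c_H$ as $0$ once the play has stopped. By (2), its conditional expectation at each step is at most $0$. If $T$ is the length of the play, (1) gives $\mathbb E[\min(T,t)]\le H(v_0)$ for all $t$. Hence $\mathbb E[T]\le NB^d$. ∎

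### B.3 The lower bound

Fix $k>\Delta N$ and put $K=k/(\Delta N)>1$. Define an operator $\Phi$ on functions from vertices to $[0,\infty]$. On $F$, let $\Phi\varphi=0$. At a tester vertex, let
$$\Phi\varphi(v)=1+\min_{v\to w}\varphi(w).$$
At an implementation vertex $u$ whose live edges have targets $w_1,\dots,w_\lambda$, let
$$\Phi\varphi(u)=1+\frac1k\sum_{j=1}^{\lambda}\varphi(w_j)+\Big(1-\frac\lambda k\Big)\max_{u\to w}\varphi(w).$$
All coefficients are positive, because $\lambda\le\Delta<k$.

The operator $\Phi$ is monotone and commutes with limits of non-decreasing sequences. So the functions $h_n=\Phi^n(0)$ are finite, satisfy $h_n\le\Phi h_n$, and increase to a function $h$ with $h=\Phi h$.

**Lemma B.1.** Every strategy $g$ satisfies $L_k(g)\ge h(v_0)$ and $E_k(g)\ge h(v_0)$.

*Proof.* It suffices to prove both bounds for $\varphi=h_n$, with $n$ arbitrary. Since $\varphi\le\Phi\varphi$, every edge leaving a tester vertex has $c_\varphi\ge0$.

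At each implementation vertex $u$, form a list of $k$ edges: each of the $\lambda$ live edges once, and $k-\lambda$ copies of an edge whose target maximizes $\varphi$. Sort the list by non-increasing $c_\varphi$. The average of $c_\varphi$ over the list is $\Phi\varphi(u)-\varphi(u)\ge0$. Because the list is sorted, every prefix also has a non-negative sum.

Let the implementation go cyclically through the list of each vertex, starting from its first entry. The resulting maximal play against $g$ is $k$-fair. If it is infinite, then $L_k(g)=\infty$. Otherwise it ends in $F$. The departures from each implementation vertex consist of full lists followed by a prefix, so the sum in (1) is non-negative. Thus $\ell\ge\varphi(v_0)$.

Now let the implementation draw uniformly from the list at each departure. This distribution is $k$-random, and the conditional expectation of $c_\varphi$ at each step is non-negative. By (1), the length $T$ satisfies
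$$\mathbb E[\min(T,t)]\ge\varphi(v_0)-\Pr(T>t)\cdot\max\varphi .$$
If $\Pr(T=\infty)>0$, then $\mathbb E[T]=\infty$. Otherwise, letting $t\to\infty$ gives $\mathbb E[T]\ge\varphi(v_0)$. ∎

**Lemma B.2.** If $p\ge1$ is an integer and $h(v_0)<K^p$, then there is a $(p-1)$-ranking.

*Proof.* Call the interval between two consecutive finite values of $h$ a *gap*. There are at most $N-1$ gaps. For a vertex $v$ with $h(v)<\infty$, let $\mathrm{rk}_0(v)$ be the number of gaps below $h(v)$. For $i\ge1$, let $\mathrm{rk}_i(v)$ be the number of those gaps whose length is at least $K^i$. Put
$$U=\{v\mid h(v)<\infty,\ \mathrm{rk}_p(v)=0\},\qquad \mathrm{rk}=(\mathrm{rk}_{p-1},\dots,\mathrm{rk}_0).$$
Then $v_0\in U$.

Each $\mathrm{rk}_i$ is a non-decreasing function of $h$, and $\mathrm{rk}_0$ is strictly increasing. So if $v\in U$ and $h(w)<h(v)$, then $w\in U$ and $\mathrm{rk}(w)<_0\mathrm{rk}(v)$. As $h=\Phi h$, this proves (R1).

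Let $u\in U$ be an implementation vertex, and let $M$ be the largest value of $h$ on its successors. It is finite, because $h(u)$ is. If $M<h(u)$, then $u$ satisfies (R2) with level $0$.

Otherwise put $\alpha=M-h(u)\ge0$. The equation $h(u)=\Phi h(u)$ reads
$$\sum_{j=1}^\lambda\big(M-h(w_j)\big)=k(1+\alpha).$$
Since $\lambda\le\Delta$, some live edge has a target $w$ with $M-h(w)\ge NK(1+\alpha)$. Therefore
$$h(u)-h(w)\ge NK(1+\alpha)-\alpha>(N-1)K(1+\alpha).$$
Some gap between $h(w)$ and $h(u)$ thus has length $\gamma\ge K(1+\alpha)$. Let $i\ge1$ be the integer with $K^i\le\gamma<K^{i+1}$. Since $\mathrm{rk}_p(u)=0$, we have $i\le p-1$.

This gap is counted in $\mathrm{rk}_i(u)$ but not in $\mathrm{rk}_i(w)$, so $\mathrm{rk}(w)<_i\mathrm{rk}(u)$. On the other hand, $\alpha<\gamma/K<K^i$, so no gap of length at least $K^i$ lies between $h(u)$ and $M$. Every successor $w'$ of $u$ therefore has $\mathrm{rk}_l(w')\le\mathrm{rk}_l(u)$ for all $l\ge i$, including $l=p$. Hence $w'\in U$ and $\mathrm{rk}(w')\le_i\mathrm{rk}(u)$. So $u$ satisfies (R2) with level $i$. ∎

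**Proof of Proposition 4.** We have $h(v_0)\ge K^d$. For $d=0$, this holds because $v_0\notin F$. For $1\le d<\infty$, apply Lemma B.2 with $p=d$. For $d=\infty$, apply it with every $p$. Lemma B.1 now gives both bounds.

If $d=\infty$, the finite $k$-fair plays of any strategy form an infinite, finitely branching tree. By König's lemma, the strategy has an infinite $k$-fair play, so it is not winning. ∎

### B.4 Computing the degree

**Proof of Proposition 5.** By Proposition 2, it suffices to search for a $d$-ranking for $d=0,\dots,N$ in turn.

The ranks of a $d$-ranking are the leaves of an ordered tree of height $d+1$ with at most $N$ leaves. All comparisons $\le_i$ and $<_i$ are preserved when this tree is embedded in a larger ordered tree of the same height.

We recall the universal trees of [JL17, Fij18]. The tree $T(0,t)$ is empty, and $T(n,0)$ is a leaf for $n\ge1$. Otherwise, the root of $T(n,t)$ has the following subtrees, in order:

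1. the subtrees of the root of $T(\lfloor n/2\rfloor,t)$;
2. one copy of $T(n,t-1)$;
3. the subtrees of the root of $T(\lfloor n/2\rfloor,t)$ again.

In any ordered tree with at most $n$ leaves, some child of the root has at most $\lfloor n/2\rfloor$ leaves on each side of it. By induction, every such tree of height $t$ embeds in $T(n,t)$. With $q=\lfloor\log_2n\rfloor$, induction also bounds the number of leaves of $T(n,t)$ by
$$2^q\binom{q+t}{q}\le n(t+1)^q.$$

Let $Y$ be the ordered set of leaves of $T(N,d+1)$, and add a greatest element $\top$. For a map $\mu$ from vertices to $Y\cup\{\top\}$, define $\Gamma\mu$ as follows. On $F$, it is $\min Y$. Elsewhere, $\Gamma\mu(v)$ is the least $y\in Y$ for which (R1) or (R2), as appropriate, holds at $v$ when $v$ has rank $y$ and the ranks of the successors are read from $\mu$. Here "$w\in U$" means $\mu(w)\neq\top$. If there is no such $y$, put $\Gamma\mu(v)=\top$.

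Lowering the ranks of successors preserves (R1) and (R2), so $\Gamma$ is monotone. Iteration from the least map reaches its least fixed point $\mu^*$ within $N|Y|$ rounds.

If $\mu^*(v_0)\ne\top$, the restriction of $\mu^*$ to the vertices not mapped to $\top$ is a $d$-ranking. Conversely, embed any $d$-ranking in $Y$ and extend it by $\top$. The resulting map $\mu$ satisfies $\Gamma\mu\le\mu$, so $\mu^*(v_0)\le\mu(v_0)<\top$.

Each round takes time polynomial in $N$, $\Delta$ and $|Y|$, and $|Y|=N^{O(\log N)}$. ∎

### B.5 Separation and hardness

In this subsection, all edges leaving implementation vertices are live.

**Lemma B.3.** Let $\mathcal A$ be an arena in which $F$ is reachable from every vertex. One can build in polynomial time an instance of the standard case that has the same degree, one clock, and constants at most $1$.

*Proof.* The locations of the specification are the vertices of $\mathcal A$. Each edge becomes a transition that has its own action and resets the clock $x$.

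- Edges leaving a tester vertex are inputs with guard $x\ge1$.
- Edges leaving an implementation vertex are outputs with guard $x=1$, and that location has invariant $x\le1$.
- Locations in $F$ have a $\zeta$-transition to $v_0$.

This is a specification with restarts. The test purpose has two locations and moves to the accepting one on the actions of edges entering $F$. The product is deterministic and serves as $\mathcal D$.

In $\mathcal A_{\mathcal D}$, an edge of $\mathcal A$ is simulated by three visits, or by more if the tester idles. The implementation has a choice only at $x=1$ in its own locations, where its edges are those of $\mathcal A$. Hence $k$-fair plays correspond, and the optimal values of $L_k$ in the two arenas agree up to an absolute constant factor. By Propositions 3 and 4, the degrees are equal. ∎

**Proof of Proposition 7.** Apply Lemma B.3 to Example 1. The numbers of control losses are unchanged, so every rank-lowering strategy always moves from $v_0$ to $a_1$.

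Let the implementation take the forward edge of each $a_l$ exactly at every $k$-th departure. This is $k$-fair, and $a_1$ is left $k^n$ times before the target is reached. If instead each forward edge is taken with probability $1/k$, the expected number of attempts is $k^n$.

On the route through $b_1$, a $k$-fair play leaves each $b_l$ at most $k$ times. ∎

The remaining proofs use a common gadget. From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the arena but not on $k$.

A *toll* of length $i$ has implementation vertices $t_1,\dots,t_i$ and is entered at $t_1$. Each $t_l$ has two live edges: one back to $t_1$, and a *forward* edge to $t_{l+1}$, where $t_{i+1}$ is the exit. The implementation is *reluctant* if it takes the forward edge of each vertex exactly at every $k$-th departure. This is $k$-fair for $k\ge2$.

- **(T1)** A $k$-fair play that enters the toll $n$ times makes $O(k^in)$ steps in it. Indeed, a vertex whose forward edge is used $n'$ times is left fewer than $k(n'+1)$ times. Apply this from $t_i$ down to $t_1$.
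- **(T2)** With a reluctant implementation, each complete traversal leaves $t_1$ exactly $k^i$ times.

**Proof of Proposition 8.** Membership in EXPTIME follows from Theorem 6.

*EXPTIME-hardness.* A countdown game has transitions $(s,n,s')$, with positive integers $n$ written in binary, an initial state $s_0$ and a number $c$. In state $s$, the first player picks a number $n$ that labels an outgoing transition, and the second picks such a transition. The first player wins if the sum of the chosen numbers becomes exactly $c$. Deciding the winner is EXPTIME-complete [JSL08].

Build a specification with clocks $x,y$ and initial location $s_0$, as follows.

- From $s$, an input $n$ with guard $x=0$ leads to a location $(s,n)$ with invariant $x\le n$. From there, each transition $(s,n,s')$ gives an output $s'$ with guard $x=n$, which resets $x$ and leads to $s'$.
- From $s$, an input *done* with guard $x=0\wedge y=c$ leads to a goal location.
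- From $s_0$, an input *try* resets $x$ and leads to a location with invariant $x\le1$. At $x=1$, this location outputs either *win*, leading to the goal, or *lose*, leading to a sink.
- Each location without an invariant has a restart with guard $x\ge1$.

The test purpose accepts on *done* and *win*. This is an instance of the standard case.

The degree is $0$ exactly when the tester can force $F$ without any fairness. If the first player wins, the tester does so by copying her strategy. Otherwise, the implementation answers *try* by *lose* and follows a winning strategy of the second player, afresh after each restart. Then $F$ is never reached.

*Parity games.* Consider a parity game with priorities in $\{0,\dots,2p-1\}$, in which Even wins when the greatest priority seen infinitely often is even. One of the players has a positional winning strategy [EJ91]. By inserting positions of priority $0$, we may assume that each position has two moves, possibly parallel, and can reach a position of priority $0$.

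Besides tolls, we use two gadgets made of implementation vertices.

- A *leak* of length $l$ is a chain of $l$ vertices. Each has an edge to the exit and a forward edge to the next vertex. The last forward edge enters $F$. By the count in (T1), a $k$-fair play enters the leak $O(k^l)$ times.
- A *switch* is the grid $\{0,\dots,p\}^2$, entered at $(0,0)$. Each vertex has two edges, which increment the first and the second coordinate respectively. There are two exits, according to which coordinate reaches $p+1$.

Replace each position of priority $2i-1$ by a toll of length $i$, and each position of priority $2i$ by a leak of length $p-i$. If the position belongs to Even, the exit of this gadget is a tester vertex offering its two moves. Otherwise it is a switch whose exits are the two moves. Then $F$ is reachable from every vertex. By Lemma B.3, it remains to show that Even wins if and only if this arena has degree at most $p$.

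Suppose Even wins, and let the tester copy her positional strategy. Between two occurrences of a position of priority $2i-1$, there is a position of even priority at least $2i$. In a $k$-fair play, such positions occur $O(k^{p-i})$ times. By (T1), each toll accounts for $O(k^p)$ steps. The other gadgets are entered $O(k^p)$ times and are crossed in $O(1)$ steps. So $L_k=O(k^p)$, and the degree is at most $p$ by Proposition 4.

Suppose Odd wins, and fix his positional strategy. Let the implementation be reluctant in tolls and leaks. In a switch, let it move towards the exit that Odd does not want exactly at every $k$-th departure from each vertex. This is $k$-fair for $k\ge2$. Against any strategy of the tester, the play is infinite or falls under one of two cases.

- Some switch is left by its unwanted exit. Let $n_b$ count the passages through this switch in which the unwanted coordinate reaches $b$. Each passage makes at most $p+1$ departures with that coordinate equal to $b$, so $n_{b+1}\le(p+1)n_b/k$. As $n_{p+1}\ge1$, we get $n_0\ge(k/(p+1))^{p+1}$.
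- The play respects Odd's strategy and ends through the leak of a position of priority $2i$. That leak was entered $k^{p-i}$ times. Between two consecutive entries lies a position of odd priority greater than $2i$, and hence a toll of length at least $i+1$. By (T2), the play has at least $(k^{p-i}-1)k^{i+1}\ge k^{p+1}/2$ steps.

So every strategy has $L_k=\Omega(k^{p+1})$, and the degree exceeds $p$ by Proposition 3. ∎

## C Test case properties

**Proof of Corollary 9.** Suppose no key edge is declined $k$ times in a row. Then a vertex of positive level that is left $n$ times uses its key edge at least $\lfloor n/k\rfloor$ times. This is the only consequence of $k$-fairness used in Section B.2, so the play has at most $2N(Nk)^d$ steps. ∎

**Proof of Proposition 10.** By Lemma 1, we may work in $\mathcal A=\mathcal A_{\mathcal D}$. Put $R=|\Lambda|+1$. Form an arena $\mathcal A'$ by redirecting each paid edge into its own toll of length $R$, whose exit is the former target of the edge. A redirected edge remains live if it was. The size of $\mathcal A'$ is polynomial in that of $\mathcal A$.

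Strategies of $\mathcal A$ act on $\mathcal A'$ by ignoring tolls, and the two arenas have the same positional strategies. For $k\ge2$, (T1) and (T2) give the following two facts.

- **(a)** A finite $k$-fair play of $\mathcal A'$ projects to a $k$-fair play of $\mathcal A$. If the projection has $\ell$ steps, $n$ of them paid, then the original has $\ell+O(k^Rn)$ steps.
- **(b)** A finite $k$-fair play of $\mathcal A$ with $n$ paid steps lifts to a $k$-fair play of $\mathcal A'$ with at least $k^Rn$ steps.

By (a) and Propositions 3 and 4, the degree $d'$ of $\mathcal A'$ is finite. Compute a $d'$-ranking by Proposition 5, and let $g^\circ$ follow it.

*The strategy $g^\circ$ is winning in $\mathcal A$.* From every ranked vertex of $\mathcal A'$, some path of strictly decreasing ranks leads to $F$. So if the entry of a toll is ranked, its exit has smaller rank. The least-rank argument at the start of Section B.2 therefore applies to the plays of $g^\circ$ in $\mathcal A$.

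*Upper bound.* By (b) and Proposition 3, $C_k(g^\circ)=O(k^{d'-R})$. If $d'<R$, then $C_k(g^\circ)=0$ for all large $k$. Every finite play is $k$-fair for large $k$, so in this case $g^\circ$ never takes a paid step. Otherwise, put $c=d'-R\ge0$.

*Lower bound.* Let $g$ be winning in $\mathcal A$, with $C_k(g)=n<\infty$. We first shorten its plays.

Extend $\mathcal A$ with one counter per live edge, recording the number of departures from its source since it was last used, or since the start. Allow only the moves that keep all counters below $k$, and end a play when no move is available. This game has at most $Nk^{R-1}$ states, and its plays are the $k$-fair plays of $\mathcal A$. The strategy $g$ forces it to end with at most $n$ paid steps.

To each state from which the end can be forced, assign a pair. Its first component is the least budget of paid steps with which the end can be forced. Its second is the least worst-case number of steps needed within that budget. Both are finite by König's lemma.

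Let $g'$ always play the first move of a strategy that realizes the pair of the current state. Along a play of $g'$, the pair decreases lexicographically at each step, and its first component decreases at each paid step. So the $k$-fair plays of $g'$ repeat no state and have at most $n$ paid steps.

Apply Proposition 4 to $g'$ in $\mathcal A'$, and use (a):
$$\Omega(k^{d'})\le Nk^{R-1}+O(k^Rn).$$
Since $d'\ge R$, this gives $n=\Omega(k^c)$, with a constant independent of $g$. The test strategy $f^\circ$ is obtained from $g^\circ$ by Lemma 1. ∎
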